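# Approximating the $U\otimes\bar U$-twirl with exact 1-designs, and an application to quantum encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lancien and Majenz (Quantum, 2020) showed that $O(d^2(\log d)^6/\epsilon^2)$ unitaries sampled from a 2-design approximate the $U\otimes\bar U$-twirl to error $\epsilon$ in one-to-one norm. They left open the stronger statement with error $\epsilon/d^2$ in one-to-infinity norm. We prove that it fails for independent samples, of which at least order $d^4/\epsilon^2$ are needed. Nevertheless, $O(d^2/\epsilon^2)$ suitably chosen unitaries achieve this error, and for $\epsilon\ge 1/d$ this number is optimal up to a constant factor. The main step is to move $n\ge Cd^2$ Haar random unitaries slightly, in a Lipschitz way, onto an exact 1-design. As an application, we obtain a computationally inefficient unitary encryption scheme with $2\log_2 d+2\log_2(1/\epsilon)+O(1)$ bits of key. It is perfectly secret, and non-malleable with relative error $\epsilon$ against adversaries without side information.

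## 1 Introduction

Many protocols in quantum information theory average over the unitary group, and a unitary design replaces this average by a finite one. The required size of the design depends strongly on how its error is measured. The channel $T^{(1)}(X)=\int UXU^*\,dU$ on $\mathbf C^d$ needs $d^2$ unitaries to be implemented exactly. Yet $O(d/\epsilon^2)$ random unitaries reproduce its output on every state to within $\epsilon/d$ in operator norm [HLSW04, Aub09].

Lancien and Majenz [LM20] extended this phenomenon to the $U^{\otimes t}$-twirl, with error $\epsilon/d^t$ in operator norm. Their cryptographic application rests on a different channel,
$$T^{(1,1)}(X)=\int (U\otimes\bar U)\,X\,(U\otimes\bar U)^*\,dU .$$
For this channel they obtained error $\epsilon$ in trace norm from $O(d^2(\log d)^6/\epsilon^2)$ samples, but not error $\epsilon/d^2$ in operator norm. The difficulty comes from superpositions of the maximally entangled state with states orthogonal to it. They suggested that a stronger probabilistic lemma might remove this limitation [LM20, Section 3.2].

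#### Our contribution

We determine how many unitaries this stronger approximation requires. For $d\ge2$ and $0<\epsilon<1$, we prove the following.

* Independent sampling from any 2-design needs $d^4/(8\epsilon^2)$ unitaries, except with probability at most $8/(d^2-1)^2$ (Proposition 3.8). A sharper analysis of sampling therefore cannot answer the question.
* There is a family of $O(d^2/\epsilon^2)$ unitaries with error $\epsilon/d^2$, which is moreover an exact 1-design (Theorem 3.5).
* If $\epsilon\ge1/d$, every channel with this error has at least $d^2/(4\epsilon^2)$ Kraus operators (Proposition 3.7).

Sampling fails because a good family must be a much more accurate 1-design than random families of the same size are. We correct the sample by moving all its unitaries simultaneously. Theorem 3.1 shows that this produces an exact 1-design, with probability at least $3/4$, as soon as there are $Cd^2$ unitaries. No exact 1-design has fewer than $d^2$. The corrected unitaries are no longer independent, but they are a Lipschitz function of the sample. This turns out to be enough to prove the approximation bound without logarithmic losses.

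#### An application

The encryption scheme of [LM20] has approximate secrecy and is non-malleable against adversaries without side information. It uses $2\log_2d+6\log_2\log_2d+2\log_2(1/\epsilon)+O(1)$ bits of key. Our family makes the secrecy perfect and removes the $\log\log d$ term. Its non-malleability holds with relative error, so it persists when the adversary post-selects on an unlikely outcome. For unitary schemes with relative error $\epsilon\ge1/d$, the key length is optimal up to an additive constant.

#### Related work

General channels were approximated with few Kraus operators in [LW24]. If the Kraus operators are unconstrained, our problem is easy: one measures whether the input is the maximally entangled state, and applies [Aub09] on the complement. The difficulty lies in keeping the form $U\otimes\bar U$, which encryption requires. More recent results on random twirls [Fuk24, Lan24] use independent samples. We know of no earlier family of $o(d^4)$ unitaries with error $O(1/d^2)$.

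Quantum non-malleability was introduced in [ABW09], with unitary schemes using $(4+o(1))\log_2d$ bits of key, and was developed further in [AM17]. Authentication schemes [BCG+02] have shorter keys but longer ciphertexts.

Exact designs can be obtained by general existence arguments [SZ84, Kan15]. Theorem 3.1 is closer to the Paulsen problem for random frames [KLR21], in which nearly isotropic unit vectors are moved to exactly isotropic ones. Here every vector must also remain maximally entangled.

Our proofs use an inequality of Haagerup and Thorbjørnsen [HT99] and a version, on the unitary group, of the Maurey–Pisier interpolation argument [Pis86]. The separate treatment of large and small coordinates in Section 3.2 is an idea from covariance estimation [ALPT10].

#### Notation and standard definitions

Throughout, $d\ge2$. We write $L(d)$ and $D(d)$ for the operators and the states on $\mathbf C^d$, and $\|\cdot\|_p$ for the Schatten norms. The letters $c,C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$.

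Let $|\psi\rangle=d^{-1/2}\sum_j|jj\rangle$ and $Q=\mathbf 1-|\psi\rangle\langle\psi|$. Then
$$T^{(1,1)}(X)=\langle\psi|X|\psi\rangle\,|\psi\rangle\langle\psi|+\frac{\operatorname{Tr}(QX)}{d^2-1}\,Q.\tag{1}$$
For $X\in L(d)$ put $|X\rangle=(X\otimes\mathbf 1)|\psi\rangle$, so that $\langle X|Y\rangle=\operatorname{Tr}(X^*Y)/d$. For $M\in L(d^2)$, define $M[X]\in L(d)$ by $|M[X]\rangle=M|X\rangle$.

Given unitaries $V=(V_1,\dots,V_n)$, set
$$T_V(X)=\frac1n\sum_{i=1}^n(V_i\otimes\bar V_i)\,X\,(V_i\otimes\bar V_i)^*,\qquad \Delta_V=T_V-T^{(1,1)}.$$
The one-to-infinity error of $V$ is $\sup_{\rho\in D(d^2)}\|\Delta_V(\rho)\|_\infty$. We call $V$ an *exact 1-design* if $\frac1n\sum_iV_iXV_i^*=T^{(1)}(X)$ for all $X$.

## 2 Probabilistic preliminaries

Fix $n\ge d^2$ and put $\delta=d/\sqrt n$. To a tuple $X\in L(d)^n$ we associate the $d^2\times n$ matrix
$$\mathbf X=\delta\sum_{i=1}^n|X_i\rangle\langle i|,\qquad\text{for which}\qquad\|\mathbf X\|_2^2=\frac dn\sum_{i=1}^n\|X_i\|_2^2 .$$
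Lipschitz constants refer to the norm $\|\mathbf X\|_2$ on tuples and to $\|\cdot\|_2$ on operators. By the Choi isomorphism, a unitary tuple $V$ is an exact 1-design if and only if $\mathbf V\mathbf V^*=\mathbf 1$.

In probabilistic statements, $U$ is Haar distributed on $SU(d)^n$. The tuples $G,G'$ are independent of $U$ and of each other, and have independent centred complex Gaussian entries of variance $1/d$. The entries of $\mathbf G$ thus have variance $1/n$.

The group $SU(d)\times SU(d)$ acts on $L(d)$, and coordinatewise on tuples, by $X\mapsto g_1Xg_2^*$. It acts irreducibly on $\mathbf C^{d^2}$ by $g_1\otimes\bar g_2$, and on $L(d^2)$ by conjugation. The words *invariant* and *equivariant* refer to these actions.

We use the following standard facts. See [MM13, Appendix] for (a), and [Ver18] for (b) and (c).

**(a) Concentration.** The group $SU(d)$ satisfies a logarithmic Sobolev inequality with constant $C/d$. In particular, $\operatorname{Var}f\lesssim d^{-1}\mathbf E|\nabla f|^2$ on $SU(d)$. In our normalization, every real $\lambda$-Lipschitz function on $SU(d)^n$ satisfies
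$$\mathbf P(f\ge\mathbf Ef+t)\le e^{-cnt^2/\lambda^2}.\tag{2}$$

**(b) Gaussian suprema.** Let $h$ be the supremum of the moduli of centred jointly Gaussian variables of variance at most $\sigma^2$. Then $\mathbf P(h\ge\mathbf Eh+t)\le e^{-t^2/2\sigma^2}$. For $k$ such suprema,
$$\mathbf E\max_jh_j\le\max_j\mathbf Eh_j+C\sigma\sqrt{\log k}.\tag{3}$$
A standard Gaussian $p\times q$ matrix has expected operator norm at most $C(\sqrt p+\sqrt q)$.

**(c) Nets.** A symmetric compact convex set in $\mathbf R^k$ has a subset of at most $5^k$ points on which every seminorm attains at least half its supremum. The same holds for moduli of quadratic forms on the unit sphere, with $9^k$ points.

**(d) Extension.** An equivariant $\lambda$-Lipschitz map from an invariant subset of $SU(d)^n$ to a Euclidean space has an equivariant $\lambda$-Lipschitz extension to $SU(d)^n$, with values in the closed convex hull of its range. To see this, apply Kirszbraun's theorem, project onto the hull, and average over the group.

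**Lemma 2.1** ([HT99]; see [Pis14, Corollary 4.5]). *If $k\le d^3$ and $a_1,\dots,a_n\in L(k)$, then*
$$\mathbf E\Big\|\sum_iG_i\otimes a_i\Big\|_\infty\lesssim\max\Big(\Big\|\sum_ia_i^*a_i\Big\|_\infty,\ \Big\|\sum_ia_ia_i^*\Big\|_\infty\Big)^{1/2}.$$

The next lemma lets us replace one occurrence of a random tuple by an independent Gaussian tuple.

**Lemma 2.2.** *Let $X=X(U)$, where $X:SU(d)^n\to L(d)^n$ is $\lambda$-Lipschitz. Let $f$ be a smooth map from $L(d)^n$ to a finite-dimensional normed space, with real differential $\mathrm df$. Then*
$$\mathbf E\|f(X)-\mathbf Ef(X)\|\lesssim\lambda\,\mathbf E\|\mathrm df_X(G)\| .$$

*Proof.* A Haar element of $SU(d)$ has the law of $e^{\mathrm iH}$, where $H=g\operatorname{diag}(x)g^*$, the unitary $g$ is Haar distributed and independent of $x$, and $\sum_jx_j=0$ with $|x_j|\le2\pi$. Indeed, one can take the eigenangles in $[0,2\pi)$ and subtract $2\pi$ from an appropriate number of them.

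Take independent copies $H_1,\dots,H_n$ and set $U(t)=(U_ie^{\mathrm itH_i})_i$. For each $t$, this tuple is Haar distributed and independent of $(H_i)_i$. Also, $U(0)$ and $U(1)$ are independent. The Lipschitz map $F=f\circ X$ is differentiable almost everywhere, so
$$\mathbf E\|F(U)-\mathbf EF(U)\|\le\mathbf E\|F(U(1))-F(U(0))\|\le\mathbf E\big\|\mathrm dF_U\big((\mathrm iU_iH_i)_i\big)\big\|.$$

Let $Z_i$ be the orthogonal projection of $G_i$ onto the traceless Hermitian matrices. We claim that $\mathbf E\varphi(H_i)\le\mathbf E\varphi(CZ_i)$ for every convex function $\varphi$. The sum of the $k$ largest eigenvalues of $Z_i$ is concave in $k$, vanishes at $k=0$ and $k=d$, and has maximum $\|Z_i\|_1/2$. Moreover,
$$\mathbf E\|Z_i\|_1\ge(\mathbf E\|Z_i\|_2)^2/\,\mathbf E\|Z_i\|_\infty\ge cd .$$
The expected decreasingly ordered spectrum $y$ of $Z_i$ therefore satisfies $y_1+\dots+y_k\ge c\min(k,d-k)$. The $k$ largest coordinates of $x$ sum to at most $2\pi\min(k,d-k)$, so $Cy$ majorizes $x$. The function $x\mapsto\mathbf E_g\varphi(g\operatorname{diag}(x)g^*)$ is convex and symmetric. The claim follows from majorization and Jensen's inequality.

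We may thus replace each $H_i$ by $CZ_i$, one index at a time. Given $U$, the Gaussian tuple $\mathrm dX_U((\mathrm iU_iZ_i)_i)$ is the image of $G$ under a real linear map of norm at most $\lambda$. Adding a suitable independent centred Gaussian tuple gives it the law of $\lambda G$. Jensen's inequality finishes the proof. ∎

## 3 Exact and approximate twirling results

### 3.1 Implementing the twirling channel $T^{(1)}$ exactly

Put $\eta=\delta\sqrt{1+(\log n)/d}$. Since $\eta\le\delta\sqrt{2+\log(1/\delta)}$, the assumption $n\ge Cd^2$ makes $\eta$ smaller than any prescribed constant when $C$ is large. This subsection proves the following result.

**Theorem 3.1.** *There is a universal constant $C$ with the following property. If $n\ge Cd^2$, there are a closed invariant set $\Omega\subset SU(d)^n$ of probability at least $3/4$ and an equivariant $100$-Lipschitz map $V:\Omega\to SU(d)^n$ such that, for every $U\in\Omega$, the tuple $V(U)$ is an exact 1-design and*
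$$\max_i\|V_i(U)-U_i\|_\infty\le C\eta .$$

Let $\mathcal H$ be the real space of Hermitian operators on $\mathbf C^d\otimes\mathbf C^d$ whose two partial traces vanish. It has dimension $(d^2-1)^2$, and its complexification is an irreducible representation of $SU(d)\times SU(d)$. For every unitary tuple $U$ we have $\mathbf U\mathbf U^*-\mathbf 1\in\mathcal H$.

We parametrize corrections by $M\in\mathcal H$. With $\kappa=1-1/d^2$, associate to the pair $(U,M)$ the tuples
$$Y_i=M[U_i],\qquad K_i=\frac\kappa2(U_i^*Y_i-Y_i^*U_i),\qquad W_i=U_iK_i,\qquad V_i=U_ie^{-K_i}.$$
The matrix $K_i$ is anti-Hermitian. It is traceless because $\langle U_i|M|U_i\rangle$ is real. Hence $V_i\in SU(d)$.

We seek a fixed point in $\mathcal H$ of
$$\Psi_U(M)=M+\mathbf V\mathbf V^*-\mathbf 1 .$$
The differential of $\Psi_U$ at $0$ is $\mathrm{id}-\mathcal A_U$, where
$$\mathcal A_U:\mathcal H\to\mathcal H,\qquad\mathcal A_U(M)=\mathbf W\mathbf U^*+\mathbf U\mathbf W^* .$$
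We first show that this differential is typically small.

**Lemma 3.2.** *We have $\mathbf E\|\mathbf U\mathbf U^*-\mathbf 1\|_\infty\lesssim\delta$ and $\mathbf E\|\mathcal A_U-\mathrm{id}\|_{2\to2}\lesssim\eta$.*

*Proof.* We have $\mathbf E\mathbf U=0$ and $\mathbf E\mathbf U\mathbf U^*=\mathbf 1$. Lemma 2.2 gives $\mathbf E\|\mathbf U\|_\infty\lesssim\mathbf E\|\mathbf G\|_\infty\lesssim1$, and then
$$\mathbf E\|\mathbf U\mathbf U^*-\mathbf 1\|_\infty\lesssim\mathbf E\|\mathbf G\mathbf U^*\|_\infty\lesssim\delta\,\mathbf E\|\mathbf U\|_\infty\lesssim\delta .$$
The middle inequality holds because, given $U$, only the restriction of $\mathbf G$ to a subspace of dimension $d^2$ matters.

Next we compute $\mathbf E\mathcal A_U$. If $K,K'$ are associated with $(U,M)$ and $(U,M')$, then
$$\operatorname{Tr}(M'\mathcal A_U(M))=\frac{2\delta^2}\kappa\sum_i\langle K_i'|K_i\rangle.\tag{4}$$
Thus $\mathcal A_U$ is self-adjoint. For a traceless anti-Hermitian $k$ with $\langle k|k\rangle=1$, we have $\langle k|K_i\rangle=\kappa\operatorname{Tr}(MS)$, where
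$$S=\tfrac12\big(|U_ik\rangle\langle U_i|+|U_i\rangle\langle U_ik|\big)\in\mathcal H,\qquad\|S\|_2^2=\tfrac12 .$$
Sum over orthonormal bases for $k$ and for $M$. By (4), the trace of $\mathcal A_U$ is $\kappa d^2(d^2-1)=\dim\mathcal H$. Schur's lemma now gives $\mathbf E\mathcal A_U=\mathrm{id}$.

Expanding (4) yields
$$\operatorname{Tr}(M\mathcal A_U(M))=\kappa\operatorname{Tr}(M^2\mathbf U\mathbf U^*)-\kappa\operatorname{Re}\Big(\frac{\delta^2}d\sum_i\operatorname{Tr}(Y_iU_i^*Y_iU_i^*)\Big).$$
The expression in the last parentheses is a bilinear form evaluated on two copies of the entries of $M$. Up to an ordering of rows and columns, its matrix is $\Phi(U,U,U,U)$, where
$$\Phi(X^1,X^2,X^3,X^4)=\delta^2\sum_i|X_i^1\rangle\langle\overline{X^2_i}|\otimes\overline{X_i^3}\otimes(X_i^4)^* .$$
It is therefore enough to prove $\mathbf E\|\Phi(U,U,U,U)-\mathbf E\Phi(U,U,U,U)\|_\infty\lesssim\eta$. By Lemma 2.2, we must bound the four terms in which one argument is replaced by $G$.

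If this is the third or fourth argument, Lemma 2.1 gives the bound $C\delta\,\mathbf E\|\mathbf U\|_\infty\lesssim\delta$.

The first two arguments are treated alike, so consider $\Phi(G,U,U,U)$. Its mean over $U$ is zero, as one sees by multiplying $U$ by $e^{2\pi\mathrm i/d}$. A second application of Lemma 2.2, conditionally on $G$, leaves
$$\Phi(G,U,G',U),\qquad\Phi(G,U,U,G'),\qquad\Phi(G,G',U,U).$$
By Lemma 2.1 and (3), the first two have expected norm at most
$$C\delta\,\mathbf E\Big(\|\mathbf G\|_\infty+\|\mathbf U\|_\infty\max_i\langle G_i|G_i\rangle^{1/2}\Big)\lesssim\eta .$$

The third is $\Phi=\delta^2\sum_i|G_i\rangle\langle\bar G_i'|\otimes\Xi_i$, with unitaries $\Xi_i$ of size $d^2$. Expand $\mathbf E_{G,G'}\operatorname{Tr}[(\Phi\Phi^*)^d]$ over sequences of indices. Each term is the trace of a unitary multiplied by a sum of expectations of monomials in the Gaussian entries and their conjugates. These expectations are nonnegative. The total is therefore at most its value when all $\Xi_i=\mathbf 1$, and
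$$\mathbf E\|\Phi\|_\infty^{2d}\le d^4\,\mathbf E\|\mathbf G(\mathbf G')^{T}\|_\infty^{2d}\le d^4(C\delta)^{2d}.$$
The last step uses (b), again restricting $\mathbf G$ to a subspace of dimension $d^2$. Hence $\mathbf E\|\Phi\|_\infty\lesssim\delta$. ∎

By Markov's inequality, there is a universal $C_0$ such that, for $n\ge Cd^2$, the closed invariant set
$$\Omega_0=\big\{U:\ \|\mathbf U\mathbf U^*-\mathbf 1\|_\infty\le C_0\delta,\ \ \|\mathcal A_U-\mathrm{id}\|_{2\to2}\le1/4\big\}$$
has probability at least $9/10$. We may assume $C_0\delta\le1$, so that $\|\mathbf U\|_\infty\le2$ on $\Omega_0$.

The initial error $\|\mathbf U\mathbf U^*-\mathbf 1\|_2$ is of order $d\delta$, which need not be small. We therefore control the nonlinear part of $\Psi_U$ through operator norms. Set $\theta=1/100$ and
$$s_U(M)=\max\Big(\|M\|_\infty,\ \max_i\|Y_i\|_\infty,\ \|\mathbf V-\mathbf U\|_\infty\Big).$$

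**Lemma 3.3.** *Let $U,U'\in\Omega_0$ and $M,M'\in\mathcal H$. Put $a=\|\mathbf U-\mathbf U'\|_2$ and $b=\|M-M'\|_2$, and mark the tuples associated with $(U',M')$ by primes.*

1. *If $M$, $M'$ and all $Y_i$, $Y'_i$ have operator norm at most $\theta$, then $\|\mathbf V-\mathbf V'\|_2\le2a+3b$.*
2. *If $s_U(M)\le\theta$ and $s_{U'}(M')\le\theta$, then $\|\Psi_U(M)-\Psi_{U'}(M')\|_2\le14a+b/2$.*

*Proof.* Let $\tilde K,\tilde W$ be associated with $(U,M-M')$. Then
$$\|\tilde{\mathbf W}\|_2=\|\tilde{\mathbf K}\|_2\le\|(M-M')\mathbf U\|_2\le2b.$$
The matrix $K_i-K_i'-\tilde K_i$ is $\kappa$ times the anti-Hermitian part of $U_i^*M'[U_i-U_i']+(U_i-U_i')^*Y_i'$. Hence $\|\mathbf K-\mathbf K'-\tilde{\mathbf K}\|_2\le2\theta a$.

Since $\|K_i\|_\infty,\|K_i'\|_\infty\le\theta$, the formula
$$e^{-K_i}-e^{-K_i'}=-\int_0^1e^{-tK_i}(K_i-K_i')e^{-(1-t)K_i'}\,dt\tag{5}$$
gives $\|e^{-K_i}-e^{-K_i'}+K_i-K_i'\|_2\le\theta\|K_i-K_i'\|_2$. Write
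$$D_i=V_i-V_i'=(U_i-U_i')e^{-K_i'}+U_i(e^{-K_i}-e^{-K_i'}).$$
The preceding estimates give
$$\|\mathbf D+\tilde{\mathbf W}\|_2\le a+2\theta a+\theta(2b+2\theta a)\le2a+2\theta b,$$
which proves the first assertion.

For the second, note that $\|\mathbf D\|_\infty\le5$ and
$$\mathbf V\mathbf V^*-\mathbf V'\mathbf V'^*=\mathbf D\mathbf U^*+\mathbf U\mathbf D^*+\mathbf D(\mathbf V-\mathbf U)^*+(\mathbf V'-\mathbf U')\mathbf D^*+(\mathbf U'-\mathbf U)\mathbf D^*.$$
Consequently,
$$\|\mathbf V\mathbf V^*-\mathbf V'\mathbf V'^*+\mathcal A_U(M-M')\|_2\le4(2a+2\theta b)+2\theta(2a+3b)+5a\le14a+b/4 .$$
It remains to add $\|(\mathrm{id}-\mathcal A_U)(M-M')\|_2\le b/4$. ∎

Small operator norms thus keep the iteration Lipschitz. In the other direction, a Lipschitz bound makes the operator norms small with high probability.

**Lemma 3.4.** *There are universal constants $C,C_1$ such that the following holds for $n\ge Cd^2$. If $\mathcal O\subset\Omega_0$ is closed and invariant, and $M:\mathcal O\to\mathcal H$ is equivariant and $28$-Lipschitz, then*
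$$\mathbf P\big(U\in\mathcal O\ \text{and}\ s_U(M(U))>C_1\eta\big)\le e^{-10d}.$$

*Proof.* We bound the three terms of $s_U$ in turn. Each step discards an invariant set, whose probability is at most $e^{-20d}$ if the constants are large enough.

Extend $M$ using (d). Its mean is an invariant element of $\mathcal H$, hence zero. Apply (2) to $\pm\langle v|M|v\rangle$ for $v$ in a net of size $e^{Cd^2}$. Since $n\delta^2=d^2$, we obtain $\|M\|_\infty\lesssim\delta$.

On the remaining subset of $\mathcal O$,
$$\big\||Y_i\rangle-|Y_i'\rangle\big\|\le\|M-M'\|_2+\|M'\|_\infty\big\||U_i\rangle-|U_i'\rangle\big\|\lesssim\|\mathbf U-\mathbf U'\|_2 .$$
So each $Y_i$ is equivariant and $C\sqrt d$-Lipschitz. Its extension has mean zero. For unit vectors $v,w\in\mathbf C^d$, inequality (2) gives $\mathbf P(|\langle v|Y_i|w\rangle|>t)\le4e^{-cdt^2/\delta^2}$. A union bound over $i$ and over nets of size $e^{Cd}$ yields $\max_i\|Y_i\|_\infty\lesssim\eta$.

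On the set that now remains, $\mathbf V-\mathbf U$ is $C$-Lipschitz by the first part of Lemma 3.3. Moreover $\|\mathbf V-\mathbf U\|_2\lesssim d\eta$, because $\|V_i-U_i\|_\infty\le\|K_i\|_\infty\le\|Y_i\|_\infty$. Its extension $\mathbf X$ has both properties. By Schur's lemma, $\mathbf E\mathbf X\mathbf X^*$ is a multiple of the identity, so $\mathbf E\|\mathbf X^*v\|\lesssim\eta$ for each unit vector $v\in\mathbf C^{d^2}$. Inequality (2) and a net of size $e^{Cd^2}$ give $\|\mathbf X\|_\infty\lesssim\eta$. ∎

*Proof of Theorem 3.1.* Choose $C$ so large that $(C_0+C_1)\eta\le\theta$. Define continuous equivariant maps by $M_0=0$ and $M_{j+1}(U)=\Psi_U(M_j(U))$. Let
$$\Omega_j=\{U\in\Omega_0:\ s_U(M_l(U))\le C_1\eta\ \text{ for all }l\le j\}.$$
By induction and Lemma 3.3, $M_{j+1}$ is $28$-Lipschitz on $\Omega_j$. Lemma 3.4 gives $\mathbf P(\Omega_j\setminus\Omega_{j+1})\le e^{-10d}$. The set $\Omega=\Omega_{2d}$ therefore has probability at least $3/4$.

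Fix $U\in\Omega$. We claim that $s_U(M_j)\le(C_0+C_1)\eta$ for all $j$. This holds for $j\le2d$. Suppose it holds up to some $j\ge2d$. Lemma 3.3 with $a=0$ gives
$$\|M_{l+1}-M_l\|_2\le2^{-l}\|M_1\|_2\le2^{-l}dC_0\delta\qquad(l\le j).\tag{6}$$
The function $s_U$ is $2\sqrt d$-Lipschitz on all of $\mathcal H$; for its third term this follows from (5). Thus
$$s_U(M_{j+1})\le s_U(M_{2d})+4d^{3/2}4^{-d}C_0\delta\le(C_0+C_1)\eta,$$
which proves the claim.

By (6), $M_j$ converges to a fixed point $M$ of $\Psi_U$. The associated tuple satisfies $\mathbf V\mathbf V^*=\mathbf 1$ and $\|V_i-U_i\|_\infty\le s_U(M)\lesssim\eta$. The claim and Lemma 3.3 show that every $M_j$, and hence $M$, is $28$-Lipschitz on $\Omega$. So $V$ is equivariant and $86$-Lipschitz. ∎

### 3.2 Approximating the twirling channel $T^{(1,1)}$

We now show that the corrected families have the desired approximation property.

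**Theorem 3.5.** *There is a universal constant $C$ such that, for all $d\ge2$, $0<\epsilon<1$ and $n\ge Cd^2/\epsilon^2$, there is an exact 1-design $V=(V_1,\dots,V_n)$ with*
$$\forall\,\rho\in D(d^2),\qquad\|T_V(\rho)-T^{(1,1)}(\rho)\|_\infty\le\frac\epsilon{d^2}$$
*and*
$$\forall\,\rho\in D(d^2),\qquad(1-\epsilon)\,T^{(1,1)}(\rho)\le T_V(\rho)\le(1+\epsilon)\,T^{(1,1)}(\rho).\tag{7}$$

We need to know that no set of $d^2$ unitaries contributes too much to a matrix element of $T_V(\rho)$. Lemma 2.2 will reduce this to a Gaussian estimate. Let $\Sigma$ be the set of $z\in\mathbf C^n$ with Euclidean norm at most $1$ and at most $d^2$ nonzero coordinates.

**Lemma 3.6.** *For $n\ge d^2$,*
$$\mathbf E\sup_{z\in\Sigma}\Big\|\sum_iz_i\,G_i\otimes G_i'\Big\|_\infty\lesssim\delta^{-1/2}.$$

*Proof.* Put $\Lambda=\log(en/d^2)$ and $\ell=\log(en)$. Then $1\le\Lambda\lesssim\delta^{-1/2}$ and $\ell\lesssim\Lambda d^{1/4}$.

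*Step 1: variance bounds.* Let $\gamma\ge1$ be the least number such that
$$\frac1r\sum_{i\in I}\big(\|PG_i'v\|^2+\|PG_i'^*v\|^2\big)\le\gamma^2\Big(1+\frac md+\frac{m\log(en/m)}{dr}\Big)\tag{8}$$
for all index sets $I$ of any size $m\ge1$, all projectors $P$ of any rank $r\ge1$, and all unit vectors $v$.

For fixed $I,r,v$, the quantity $\sup_P(\sum_{i\in I}\|PG_i'v\|^2)^{1/2}$ is a supremum of Gaussian variables of variance at most $1/d$. It is at most $\sqrt r$ times the norm of the $d\times m$ matrix with columns $G_i'v$. Its mean is therefore at most $C\sqrt r(1+\sqrt{m/d})$. It exceeds its mean by $t(1+m\log(en/m)/d)^{1/2}$ with probability at most $e^{-t^2(d+m\log(en/m))/2}$. The same holds for the adjoints. Take a union bound over $m$, over $r$, over the at most $(en/m)^m$ sets $I$, and over a net for $v$. This gives $\mathbf E\gamma\lesssim1$.

Transposing each $G_i'$ does not change the distribution. It therefore suffices to bound the supremum of $|\sum_iz_i\xi_i|$ over $z\in\Sigma$ and $\|A\|_2,\|B\|_2\le1$, where $\xi_i=\operatorname{Tr}(G_iAG_i'B)$. Condition on $G'$ from now on. The $\xi_i$ are independent Gaussians of variance $w_i/d$, with $w_i=\|AG_i'B\|_2^2$.

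If $\|A\|_\infty^2\le1/r$ for an integer $1\le r\le d$, then $A^*A$ is dominated by a convex combination of operators $P/r$ with $P$ of rank $r$. Likewise, $BB^*$ is dominated by a convex combination of pure states. So the right side of (8) bounds $\sum_{i\in I}w_i$. The roles of $A$ and $B$ can be exchanged.

If also $\|z\|_\infty^2\le1/m$ for an integer $1\le m\le n$, then $(|z_i|^2)_i$ is dominated by a convex combination of uniform distributions on sets of size $m$. We conclude that
$$\mathbf E_G\Big|\sum_iz_i\xi_i\Big|^2\le\frac{\gamma^2}d\Big(\frac1m+\frac1d+\frac\ell{dr}\Big)\tag{9}$$
whenever $\|z\|_\infty^2\le1/m$ and $\min(\|A\|_\infty^2,\|B\|_\infty^2)\le1/r$. The choices $m=1$ and $r=1$ are always allowed.

Taking $r=1$ in (8) also shows that the $m$-th largest $w_i$ is at most $\gamma^2(1/m+2\log(en/m)/d)$. Hence
$$\sum_iw_i^2\lesssim\gamma^4(1+n/d^2)\lesssim\gamma^4\delta^{-2}.\tag{10}$$

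*Step 2: the $d$ largest coordinates.* Write $z=z'+z''+z'''$. Here $z'$ consists of the $m_1=\lceil\sqrt d\rceil$ coordinates of largest modulus, and $z''$ of the next $d-m_1$. Then $\|z''\|^2_\infty\le1/m_1$ and $\|z'''\|_\infty^2\le1/d$.

For a fixed $z$ in the unit ball, Lemma 2.1 and (8) give
$$\mathbf E_G\sup_{A,B}\Big|\sum_iz_i\xi_i\Big|\lesssim\max_i\|G_i'\|_\infty\lesssim\gamma\sqrt\Lambda .$$
We apply (3), taking a net for each possible support.

* For $z'$, the logarithm of the number of points is at most $Cm_1\ell\lesssim\Lambda d^{3/4}$. By (9), the variance is at most $C\gamma^2\Lambda/d$.
* For $z''$, we take the nets inside the convex sets defined by $\|z\|\le1$ and $\|z\|_\infty^2\le1/m_1$. The logarithm of the number of points is at most $Cd\ell\lesssim\Lambda d^{5/4}$, and the variance is at most $C\gamma^2\Lambda d^{-3/2}$.

Both parts thus contribute at most $C\gamma\Lambda$ to the expected supremum.

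*Step 3: the other coordinates.* Let $h(A,B)$ be the supremum of $|\sum_iz_i\xi_i|$ over $z\in\Sigma$ with $\|z\|_\infty^2\le1/d$. It is a seminorm in each argument. Hölder's inequality and (10) give
$$\mathbf E_Gh(A,B)\le\sqrt d\,\Big(\sum_i\mathbf E_G|\xi_i|^4\Big)^{1/4}\lesssim\gamma\delta^{-1/2}.$$
Put $r=\lceil d^{1/4}\rceil$. By the singular value decomposition, $A=A_1+A_2$ with $\operatorname{rank}A_1\le r$, $\|A_2\|_\infty^2\le1/r$ and $\|A_1\|_2,\|A_2\|_2\le1$. Decompose $B$ in the same way. Then
$$h(A,B)\le h(A_2,B)+h(A_1,B_2)+h(A_1,B_1).$$

For the first two terms, we use nets of size $e^{Cd^2}$ in the corresponding convex sets. By (9), the variance is at most $C\gamma^2\Lambda/d^2$.

For the last term, write each of $A_1,B_1$ as a $d\times r$ contraction times an $r\times d$ matrix of Hilbert–Schmidt norm at most $1$. Nets for these four factors have $e^{Cdr}$ points in total. The variance is at most $C\gamma^2\ell/d^2$, and $r\ell/d\lesssim\Lambda$.

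By (3), $\mathbf E_G\sup_{A,B}h(A,B)\lesssim\gamma(\delta^{-1/2}+\sqrt\Lambda)$. Adding Step 2 and averaging over $G'$ proves the lemma. ∎

*Proof of Theorem 3.5.* Take $\Omega$ and $V$ from Theorem 3.1, and extend $V$ using (d).

*Step 1: small sets of indices.* Equip tuples $(S_i)_i$ of operators with the norm $\sup_{z\in\Sigma}\|\sum_iz_iS_i\|_\infty$, and let $f(X)=((X_i\otimes\bar X_i)Q)_i$. Equivariance gives $\mathbf Ef(V)=0$ and $\mathbf EV=0$. Apply Lemma 2.2 twice, the second time conditionally on $G$, and then apply Lemma 3.6:
$$\mathbf E\|f(V)\|\lesssim\mathbf E\|(G_i\otimes\bar V_i)_i\|+\mathbf E\|(V_i\otimes\bar G_i)_i\|\lesssim\mathbf E\|(G_i\otimes G_i')_i\|\lesssim\delta^{-1/2}.$$
Hence $\|f(V)\|\lesssim\delta^{-1/2}$ on an invariant set $\Omega'\subset\Omega$ of probability at least $1/2$.

For traceless $A,B$ with $\|A\|_2=\|B\|_2=1$, we now write $\xi_i=\operatorname{Tr}(B^*V_iAV_i^*)$. This is the matrix element of $V_i\otimes\bar V_i$ between the unit vectors $\sqrt d\,|A\rangle$ and $\sqrt d\,|B\rangle$, both orthogonal to $\psi$. On $\Omega'$ we therefore have
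$$\sum_{i\in I}|\xi_i|^2\lesssim1/\delta\qquad\text{whenever }|I|\le2d^2.\tag{11}$$

*Step 2: moments.* Fix such $A,B$, and put
$$q=\sum_i|\xi_i|^2,\qquad w_i=\|AV_i^*B^*\|_2^2+\|B^*V_iA\|_2^2+1/d .$$
Let $\mathbf P'$ and $\mathbf E'$ denote probability and expectation conditioned on $\Omega'$. By equivariance, each $V_i$ is Haar distributed under $\mathbf P'$. Thus $\mathbf E'|\xi_i|^2=1/(d^2-1)$.

Each of the two squared norms in $w_i$ is a convex combination of variables $|\langle u|V_i|v\rangle|^2$ with $u,v$ unit vectors. So $\mathbf E'w_i^2\lesssim d^{-2}$. The Poincaré inequality in (a) gives
$$\operatorname{Var}'|\xi_i|^2\lesssim d^{-1}\mathbf E'(|\xi_i|^2w_i)\lesssim d^{-2}(\mathbf E'|\xi_i|^4)^{1/2},$$
and hence $\mathbf E'|\xi_i|^4\lesssim d^{-4}$. By Markov's inequality, there is a set $\mathcal T\subset\Omega'$ with $\mathbf P'(\mathcal T)\ge3/4$ on which
$$\sum_iw_i^2\lesssim\delta^{-2},\qquad\sum_i|\xi_i|^2w_i\lesssim\delta^{-2}/d.\tag{12}$$

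*Step 3: concentration of $q$.* Let $U\in\mathcal T$ and $U'\in\Omega'$ satisfy $\|\mathbf U-\mathbf U'\|_2\le t\delta$, with $t\ge1$. Mark quantities evaluated at $U'$ by primes, and put $x_i=\|V_i-V_i'\|_2$. Since $V$ is Lipschitz, $\sum_ix_i^2\lesssim t^2d$.

Let $I$ consist of the indices of the $d^2$ largest $w_i$ and of the $d^2$ largest $x_i$. For $i\notin I$ we have $w_i\lesssim1/(\delta d)$ and $x_i\lesssim t/\sqrt d$. Therefore
$$|\xi_i'-\xi_i|\le\sqrt{2w_i}\,x_i+x_i^2\lesssim t\sqrt{w_i}\,x_i\qquad(i\notin I).$$
Use (11) on $I$, and the Cauchy–Schwarz inequality with (12) on its complement. This gives
$$|q'-q|\lesssim\frac1\delta+t\Big(\sum_i|\xi_i|^2w_i\Big)^{1/2}\Big(\sum_ix_i^2\Big)^{1/2}+t^2\sum_{i\notin I}w_ix_i^2\lesssim\frac{t^4}\delta .$$

Let $q_0$ be a median of $q$ under $\mathbf P'$. The sets $\mathcal T\cap\{q\le q_0\}$ and $\mathcal T\cap\{q\ge q_0\}$ each have Haar probability at least $1/8$. By (2), a Haar tuple lies within distance $t\delta$ of both, except with probability $Ce^{-ct^2d^2}$. It follows that
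$$\mathbf P'\big(|q-q_0|>Ct^4/\delta\big)\le Ce^{-ct^2d^2}\qquad(t\ge1).$$
Integration gives $|q_0-\mathbf E'q|\lesssim1/\delta$. The same tail bound therefore holds with $q_0$ replaced by $\mathbf E'q=n/(d^2-1)$.

*Step 4: all input states.* Take $t$ to be a large universal constant. A union bound over nets of size $e^{Cd^2}$ for $A$ and $B$ gives a point of $\Omega'$ at which
$$\Big|\frac1n\sum_i|\operatorname{Tr}(B^*V_iAV_i^*)|^2-\frac{\|A\|_2^2\|B\|_2^2}{d^2-1}\Big|\lesssim\frac1{n\delta}=\frac\delta{d^2}$$
for all pairs in the nets. The expression inside the modulus is a quadratic form in each of $A$ and $B$. By (c), the bound extends to all traceless $A,B$ of unit norm, up to a factor $4$. For $n\ge Cd^2/\epsilon^2$, it says that $\|\Delta_V(|\varphi\rangle\langle\varphi|)\|_\infty\le\epsilon/d^2$ for every unit vector $\varphi\perp\psi$. These outputs are supported on the range of $Q$.

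Every $V_i\otimes\bar V_i$ fixes $\psi$. Since $V$ is an exact 1-design, we also have $\sum_i(V_i\otimes\bar V_i)Q=0$. Consequently $\Delta_V(\rho)=\Delta_V(Q\rho Q)$ for every state $\rho$. Using (1), we conclude that
$$\pm\Delta_V(\rho)\le\frac\epsilon{d^2}\operatorname{Tr}(Q\rho)\,Q\le\epsilon\,T^{(1,1)}(\rho).$$
This proves both assertions. ∎

### 3.3 Lower bounds

For $\epsilon\ge1/d$, the size in Theorem 3.5 cannot be improved by more than a constant factor, even with arbitrary Kraus operators. In this subsection $n\ge1$ is arbitrary and $N=d^2-1$.

**Proposition 3.7.** *Let $\epsilon>0$, and let $\hat T$ be a channel on $L(d^2)$ with $n$ Kraus operators. Assume that $\|\hat T(\rho)-T^{(1,1)}(\rho)\|_\infty\le\epsilon/d^2$ for all states $\rho$ orthogonal to $\psi$. Then*
$$n\ge\frac{N^2}{1+\epsilon^2N}.$$
*In particular, $n\ge d^2/(4\epsilon^2)$ if $\epsilon\ge1/d$.*

*Proof.* Restrict both channels to inputs supported on the range of $Q$, and let $\Delta$ be their difference. Their unnormalized Choi matrices are $J_0=Q\otimes\mathbf 1_N/N$ for $T^{(1,1)}$, and a positive matrix $J$ of trace $N$ and rank at most $n$ for $\hat T$. Thus
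$$\|J-J_0\|_2^2=\operatorname{Tr}J^2-2\operatorname{Tr}(JJ_0)+1\ge N^2/n-1 .$$
For a uniformly random unit vector $\varphi\perp\psi$, the second moment formula gives
$$\mathbf E\|\Delta(|\varphi\rangle\langle\varphi|)\|_2^2=\frac{\|J-J_0\|_2^2+\|\Delta(Q)\|_2^2}{N(N+1)}.$$
The left side is at most $d^2(\epsilon/d^2)^2=\epsilon^2/(N+1)$. Hence $N^2/n-1\le\epsilon^2N$. For $\epsilon\ge1/d$, use $1+\epsilon^2N\le2\epsilon^2d^2$ and $N\ge3d^2/4$. ∎

Independent samples exceed this optimal size by a factor of order at least $d^2$.

**Proposition 3.8.** *Let $U_1,\dots,U_n$ be sampled independently from an exact 2-design, for instance the Haar measure. With probability at least $1-8/N^2$,*
$$\sup_{\rho\in D(d^2)}\|\Delta_U(\rho)\|_\infty\ge\frac1{\sqrt{8n}} .$$
*On this event, error $\epsilon/d^2$ requires $n\ge d^4/(8\epsilon^2)$.*

*Proof.* Let $R=\frac1n\sum_i(U_i\otimes\bar U_i)Q$. Then
$$\|R\|_2^2=\frac Nn+\frac2{n^2}\sum_{i<j}\big(|\operatorname{Tr}U_i^*U_j|^2-1\big).$$
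The trace of a Haar unitary has second and fourth absolute moments $1$ and $2$. Each summand therefore has variance $1$, and has mean zero conditionally on either of its unitaries. Distinct summands are uncorrelated, so $\operatorname{Var}\|R\|_2^2\le2/n^2$.

By Chebyshev's inequality, $\|R\|_2^2\ge N/(2n)$ with probability at least $1-8/N^2$. In that case some unit vector $\varphi\perp\psi$ has $\|R\varphi\|\ge1/\sqrt{2n}$. If $\rho$ is the pure state with vector $(\psi+\varphi)/\sqrt2$, then $Q\Delta_U(\rho)\psi=R\varphi/2$. ∎

**Remark 3.9.** A simpler way to obtain an exact 1-design is to take a union of translates $\{g_1Pg_2\}_P$ of the $d^2$ generalized Pauli operators. Such a family cannot replace the one in Theorem 3.5. For a Pauli operator $P_0\ne\mathbf 1$, all members of one translate conjugate $g_2^*P_0g_2$ to a multiple of $g_1P_0g_1^*$. The error is therefore at least $d^2/n-1/N$, and error at most $1/d^2$ forces $n\ge d^4/3$.

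## 4 Application: Perfectly secret encryption that is non-malleable without side information

### 4.1 Non-malleability with relative error

A family $V_1,\dots,V_n$ defines a *unitary encryption scheme*. With a uniformly random key $i$, encryption is $X\mapsto V_i^*XV_i$ and decryption is $X\mapsto V_iXV_i^*$. The key length is $\log_2n$.

The scheme is *perfectly secret* if the average encryption map is $T^{(1)}$. The ciphertext is then independent of the message and of any system entangled with it, exactly as for the quantum one-time pad [AMTW00].

An adversary without side information applies a completely positive map $\mathcal N$ to the ciphertext alone. Its effect on the message is
$$\Theta_V(\mathcal N):X\mapsto\frac1n\sum_iV_i\,\mathcal N(V_i^*XV_i)\,V_i^* .$$
Let $\Theta(\mathcal N)$ be the corresponding Haar average. It is a linear combination of the identity channel and $T^{(1)}$. Write $\mathcal M\preceq\mathcal M'$ if $\mathcal M'-\mathcal M$ is completely positive.

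**Definition 4.1.** The scheme is *non-malleable with relative error $\epsilon$ against adversaries without side information* if every completely positive map $\mathcal N$ on $L(d)$ satisfies
$$(1-\epsilon)\,\Theta(\mathcal N)\preceq\Theta_V(\mathcal N)\preceq(1+\epsilon)\,\Theta(\mathcal N).$$

For a channel $\mathcal N$, this implies $\|\Theta_V(\mathcal N)-\Theta(\mathcal N)\|_\diamond\le\epsilon$. The scheme is then $(\epsilon+2/d^2)$-non-malleable against adversaries without side information in the sense of [LM20, Definition 4.3]. The term $2/d^2$ appears because that definition requires the coefficient of the identity channel to be nonnegative, whereas in $\Theta(\mathcal N)$ it can be as low as $-1/(d^2-1)$.

The map $\mathcal N$ may also describe a single measurement outcome of the adversary. Conditioned on that outcome, however unlikely it is, the decrypted state is within $2\epsilon$ in trace norm of the one obtained with a Haar random key. This includes any reference system that the adversary does not act on.

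**Theorem 4.2.** *For all $d\ge2$ and $0<\epsilon<1$, there is a unitary encryption scheme on $\mathbf C^d$ with key length at most*
$$2\log_2d+2\log_2(1/\epsilon)+C$$
*which is perfectly secret, and non-malleable with relative error $\epsilon$ against adversaries without side information. If $\epsilon\ge1/d$, every unitary scheme with the latter property has key length at least $2\log_2d+2\log_2(1/\epsilon)-3$.*

*Proof.* Let $J=(\mathcal N\otimes\mathrm{id})(|\psi\rangle\langle\psi|)$. Since $(V_i^*\otimes\mathbf 1)\psi=(\mathbf 1\otimes\bar V_i)\psi$, the corresponding Choi matrices of $\Theta_V(\mathcal N)$ and $\Theta(\mathcal N)$ are $T_V(J)$ and $T^{(1,1)}(J)$. Every positive $J$ arises from a completely positive $\mathcal N$. Definition 4.1 is therefore equivalent to (7).

The family in Theorem 3.5 satisfies (7). Its average encryption map is the adjoint of $T^{(1)}$, which is $T^{(1)}$ itself. This proves the first assertion.

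Conversely, (7) implies $\|\Delta_V(\rho)\|_\infty\le\epsilon/(d^2-1)\le(4\epsilon/3)/d^2$ for states orthogonal to $\psi$. For $\epsilon\ge1/d$, Proposition 3.7 gives $n\ge9d^2/(64\epsilon^2)\ge d^2/(8\epsilon^2)$. ∎

### 4.2 A note on efficiency and optimality

Our unitaries are perturbations of Haar random ones, and we give no small circuits for them. In this respect the construction is weaker than that of [LM20], whose unitaries can be taken from the Clifford group. We do not know whether Theorem 3.5 can be achieved with Clifford unitaries.

For $\epsilon<1/d$, Proposition 3.7 saturates at order $d^4$, and we do not determine the optimal size. If non-malleability is only required with additive error in diamond norm, perfect secrecy still forces $2\log_2d$ bits of key [AMTW00]. Theorem 4.2 is then optimal up to an additive constant for each fixed $\epsilon$, but we do not show that the term $2\log_2(1/\epsilon)$ is necessary.
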